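# Variance Reduction Needs Fresh Randomness: The Complexity of Shuffling Once for Nonconvex-Strongly Concave Minimax Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance-reduced shuffling methods for finite-sum minimax problems come with one guarantee for incremental, shuffle-once and reshuffled orders alike. We show that these orders differ in power. Consider nonconvex-strongly concave problems with $n$ smooth components and condition number $\kappa$. Once $\epsilon\lesssim1/n$, every algorithm that reuses one permutation needs $\Omega(n\sqrt\kappa\,\epsilon^{-2})$ component visits to find an $\epsilon$-stationary point. This holds even when the permutation is drawn after the instance is fixed and every component is concave in the dual variable. Full gradients attain the bound up to a factor $\log^2\kappa$, so a single shuffle is essentially no better than an adversarial order. With concave components, random reshuffling needs only $\tilde{\mathcal O}((n+\sqrt{n\kappa})\epsilon^{-2})$ visits. The lower bound extends to every sampling scheme whose index sequence has at most $c/\epsilon$ bits of entropy, with or without replacement. The proof builds a multiplicative weights algorithm into a smooth objective, which adapts to the sampling order while it is being optimized.

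## I. Introduction

Adversarial training and distributionally robust learning lead to the finite-sum problem

$$\min_{x}\max_{y}\ f(x,y):=\frac1n\sum_{i=1}^nf_i(x,y).\tag{P}$$

We study the nonconvex-strongly concave (NC-SC) case: each $f_i$ is $l$-smooth, and $f$ is $\mu$-strongly concave in $y$. Write $\kappa=l/\mu$ and $T=l\Delta/\epsilon^2$, where $\Delta$ is the initial gap and $\epsilon$ is the target gradient norm.

Implementations usually read the components in epochs. The incremental gradient scheme (IG) repeats a prescribed permutation, shuffling once (SO) repeats a random one, and random reshuffling (RR) draws a new one in each epoch. These schemes were analyzed for minimax problems in [3]–[5]. Jiang, Zhu, So, Cui and Sun [1] added variance reduction and obtained the complexity $\mathcal O(n\kappa^2T)$ for all three. This equals the cost of gradient descent-ascent with full gradients [2].

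Acceleration lowers the full-gradient cost to $\tilde{\mathcal O}(n\sqrt\kappa\,T)$ [6], [7], and the factor $\sqrt\kappa$ is necessary [7], [8]. Independent sampling lowers it further, to $\tilde{\mathcal O}(n+\min\{\sqrt n\kappa,n^{3/4}\sqrt\kappa\}T)$. Zhou [9] and Peng, Tang and Jia [10] recently proved this rate optimal under mean-squared smoothness.

It is not evident where SO belongs between these costs. A single shuffle does support effective variance reduction for some convex problems [11], [12]. Separations between SO and RR such as [13] concern a particular algorithm, while the lower bounds of [9], [10] allow free sampling and cannot exceed $n^{3/4}\sqrt\kappa\,T$ for large $\kappa$. Against a known order, one can force the factor $n$ by placing each next piece of information in components that will not be read soon, as in [14]. One random permutation defeats such an instance. This leaves the following question.

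*Can a single shuffle make any algorithm polynomially faster than full gradients at all accuracies, or does the speedup require a continuing supply of randomness?*

We prove that the supply must continue. Our contributions are as follows.

- **The complexity of shuffling once.** For $T\gtrsim n^2$ and $\kappa$ above a constant, every method that repeats one permutation needs $\Omega(n\sqrt\kappa\,T)$ visits (Corollary 4.1). This is tight up to $\log^2\kappa$. The bound covers arbitrary randomized algorithms with exact oracles. In particular, the factor $n$ in [1] cannot be improved for SO.
- **An entropy requirement.** The same bound holds for every index sequence with at most $c\sqrt T$ bits of entropy (Corollary 4.2). This includes reshuffling, and sampling with replacement, when they are driven by a short random seed.
- **A separation from reshuffling.** If the components are concave in $y$, as they are in our hard instances, RR needs only $\tilde{\mathcal O}((n+\sqrt{n\kappa})T)$ visits (Theorem 5.1). For $\kappa\ge n$ and $T\gtrsim n^2$, the optimal costs of SO and RR therefore differ by $\tilde\Omega(\sqrt n)$.

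We write $[n]=\{1,\dots,n\}$. The letters $c,C$ denote positive absolute constants whose values may change. For a vector $s$, $|s|$ is the entrywise absolute value, and $\otimes$ is the tensor product.

Section II defines the model. Section III constructs the hard instance, and Section IV proves the lower bounds. Section V gives the upper bounds, and Section VI concludes.

## II. Problem Setup and Preliminaries

The variables range over Euclidean spaces of arbitrary finite dimension. Let $\Phi(x)=\max_yf(x,y)$, with maximizer $y^*(x)$.

**Assumption 2.1.**

1. Each $\nabla f_i$ is $l$-Lipschitz in $(x,y)$.
2. The function $f(x,\cdot)$ is $\mu$-strongly concave.
3. We have $\Phi(0)-\inf\Phi\le\Delta$ and $\Phi(0)-f(0,0)\le\Delta$.

Up to a factor $\sqrt2$ in $l$, this is the setting of [1]. Our lower bounds hold even under the following restriction.

**Assumption 2.2.** Each $f_i(x,\cdot)$ is concave.

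**Lemma 2.1** ([2, Lemma 4.3]). *Under Assumption 2.1, $\Phi$ is $(1+\kappa)l$-smooth and $y^*$ is $\kappa$-Lipschitz.*

**Definition 2.1.** A *method* makes at most $Q$ visits and then outputs a point $\hat x$. In a visit to component $i$, it evaluates $(f_i,\nabla f_i)$ at up to $q$ adaptively chosen points. The finite numbers $Q,q$ may depend on $n,l,\mu,\Delta,\epsilon$, but not on the dimension. All decisions are measurable functions of past answers and private randomness. The method is *successful* if $\|\nabla\Phi(\hat x)\|\le\epsilon$ with probability at least $1/2$ on every instance of the class.

The lower bounds count only visits. The upper bounds use at most two evaluations per visit. The next definition isolates the property of a sampling order that we exploit.

**Definition 2.2.** A *barrier of width $b$* is a sequence $O_1,O_2,\dots$ of subsets of $[n]$, each of size at least $b$. It *covers a run with $M$ blocks* if the visits can be split into $M$ consecutive, possibly empty, blocks such that no component of $O_k$ is visited in block $k$.

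For example, a repeated permutation is covered with two blocks per epoch by the barrier that alternates between its second and first halves. Hence at most $2^n$ barriers suffice for all permutations.

## III. One Hard Instance for Many Sampling Orders

Fix $N$ barriers $(O^A_k)_{k\ge1}$, $A\in[N]$, of width $b$. Each barrier yields a chain that is slow for the orders it covers. Averaging the $N$ chains does not work, because the slow chain then has weight $1/N$ and can be ignored.

Our instance proceeds in rounds. A round presents a weighted mixture of the chains. To leave the round, a method must discover a coordinate that certifies progress on chains of total weight above $1/4$. In the continuation attached to that coordinate, those chains have their weights halved. A chain that is repeatedly ignored soon becomes too heavy to ignore. Majority gates produce the certificate at a cost of only $\mathcal O(\log N)$ in function value.

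### A. The Primal Part

Let $K=\lceil\log_2(3N)\rceil$, and let $R,J\ge1$ be integers. The vector $x$ consists of blocks $x_v$, called *nodes*, with weights $\omega_v>0$. We use the inner product $\sum_v\omega_v\langle x_v,x_v'\rangle$, which becomes the standard one after rescaling coordinates. The gradient block $\nabla_v$ is thus the partial derivative in $x_v$ divided by $\omega_v$. Define

$$\sigma(z,a)=\frac{z}{\sqrt{a^2+\|z\|^2}},\qquad \phi(s)=\|s\|^2s,\qquad \rho_\Lambda(h,s)=\langle(h,-h),s\rangle+\frac\Lambda2\langle s,|s|\rangle .$$

We call $h$ the *drive*. A node with reward $\rho_\Lambda(h,\cdot)$ has two coordinates for each entry of $h$. The absolute constants $\Lambda_1,\Lambda_2$ below are fixed in Section IV-A.

There are $R+1$ nodes $\psi_0,\dots,\psi_R$ of weight $K$, called *registers*. Register $r$ has a drive $h_r$, with $h_0=1$. Its coordinates are called *labels*. For a label $u$, let $a_u$ be the corresponding entry of $\sigma(\psi_r,1)$.

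Each label has a fixed *score* $t(u)\in\mathbb Z_{\ge0}^N$, which is zero in register $0$. Each label $u$ of a register $r<R$ also has its own *circuit* of nodes. Within this circuit, put

$$p_A=\frac{2^{-t_A(u)}}{\sum_{A'}2^{-t_{A'}(u)}},\qquad s_v=\sigma(x_v,a_u).$$

The circuits and the next register are built in three steps.

**1) Lanes.** For each $A\in[N]$, lane $A$ is a sequence of $K$ triples. A triple consists of a scalar *sender*, a scalar *receiver* and a two-dimensional *gate*. All these nodes have *mass* $m_v=p_A$ and weight $\omega_v=p_A$.

- A sender $v$ has reward $h\,s_v$, where $h=\|s_{v'}\|^2$ for the preceding gate $v'$. The first sender has $h=1$.
- A receiver has reward zero.
- A gate $v$ has reward $\rho_{\Lambda_1}(\phi(s_{v'}),s_v)$, where $v'$ is the receiver of its triple.

**2) Majority layers.** Layer $0$ consists of the last gates of the lanes. For $1\le k\le K$, layer $k$ has one gate $v$ for every ordered triple $(v_1,v_2,v_3)$ of gates in layer $k-1$, with repetitions allowed. Its mass and weight are

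$$m_v=m_{v_1}m_{v_2}m_{v_3},\qquad \omega_v=\max\{1,K2^{k-K}\}\,m_v.$$

With $\phi_j=\phi(s_{v_j})$, its reward is $\rho_{\Lambda_1}(h,s_v)$ for the drive

$$h=(\phi_1\otimes\phi_2,\ \phi_1\otimes\phi_3,\ \phi_2\otimes\phi_3).$$

The masses in each layer sum to one. Each coordinate in these layers *certifies* a subset of $[N]$. The coordinates of the last gate of lane $A$ certify $\{A\}$. A coordinate in a higher layer corresponds to a product of two input coordinates, and it certifies the union of their sets. A gate in layer $K$ is *good* if each of its coordinates certifies a set $S$ with $p(S)>1/4$.

**3) The next register.** Let $Z_r$ be the concatenation of the vectors $\sqrt{m_v}\,x_v$ over the good gates of all circuits of register $r$. Set $h_{r+1}=\phi(\sigma(Z_r,1))$. A label $u'$ of register $r+1$ then corresponds to a coordinate of a good gate in the circuit of some label $u$. If that coordinate certifies $S$, set $t(u')=t(u)+\mathbf 1_S$.

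The total reward is

$$W(x)=K\sum_{r=0}^R\rho_{\Lambda_2}\big(h_r,\sigma(\psi_r,1)\big)+\sum_u a_u^2\sum_{v\in\text{circuit of }u}\omega_v\,\mathrm{reward}_v ,$$

where a circuit contributes zero if $a_u=0$.

### B. The Dual Part

Senders reach their receivers through the dual variable $y=(y',y'')$. The block $y'$ has the same coordinates and weights as $x$. For each sender and receiver of a triple of weight $\omega$, the block $y''$ contains scalars $y''_1,\dots,y''_{J-1}$ of weight $\omega$. Put

$$w_0=y'_{\rm sender},\qquad w_j=\sqrt J\,y''_j\quad(0<j<J),\qquad w_J=y'_{\rm receiver}.$$

This path has $J$ edges, with energies $q_e(y)=\frac{\omega J}2(w_j-w_{j-1})^2$. Summing over all paths gives $\sum_eq_e(y)\le2J^2\|y\|^2$.

In the circuit of $u$, number the $KJ$ edges of lane $A$ consecutively, starting from $KJ\,t_A(u)+1$. The edge $e$ numbered $k$ is *owned* by the components in $O_e=O_k^A$. Define

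$$f_i^\circ(x,y)=-W(x)+\langle x,y'\rangle-\tfrac12\|y\|^2-B_i(y),\qquad B_i=\sum_{e:\,i\in O_e}\frac n{|O_e|}\,q_e.\tag{1}$$

Each $B_i$ is convex and $L$-smooth with $L=4J^2n/b$. The average of the $B_i$ is $\sum_eq_e$. Let $\Phi^\circ$ be the value function of (1).

**Remark 3.1.** Dual paths come from [7], [8], and paths with owned edges appear in [9], [10]. We also use zero-chains, flat regions and random rotations [14], [15], multiplicative weights [16], and fault-tolerant majority amplification [17], [18]. The new step is to carry out the last two inside a function whose smoothness does not depend on $N$.

## IV. Lower Bound Analysis

We first show that every nearly stationary point has a large last register. We then show that a run covered with few blocks cannot discover that register.

### A. Basic Properties of the Instance

**Lemma 4.1.** *In every circuit, the good gates have total mass at least $1/2$. If $R\ge12K$, every label $u$ of register $R$ satisfies $t_A(u)\ge R/12$ for all $A$.*

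*Proof.* Fix $S\subseteq[N]$ with $p(S)\le1/4$. Let $e_k$ be the mass of the gates in layer $k$ that have a coordinate certifying a subset of $S$. Such a gate needs two inputs of the same kind. Thus $e_0\le1/4$ and $e_{k+1}\le3e_k^2$, which gives

$$3e_K\le(3/4)^{2^K}\le(3/4)^{3N}\le2^{-N}.$$

A union bound over $S$ proves the first claim.

Passing from a label to a successor multiplies $\sum_A2^{-t_A}$ by $1-p(S)/2\le7/8$, where $S$ is the certified set. In register $R$ we therefore have $2^{-t_A}\le N(7/8)^R$. Hence $t_A\ge R/6-K\ge R/12$. ∎

**Lemma 4.2.** *We have $|W|\le CKR$, and $\nabla W$ is bounded and $C$-Lipschitz. Moreover,*

$$\Phi^\circ(x)=\tfrac12\langle x,\mathsf Gx\rangle-W(x),$$

*where $\mathsf G$ is the identity on registers and gates. On each sender-receiver pair it equals $\left(\begin{smallmatrix}\alpha&\gamma\\ \gamma&\alpha\end{smallmatrix}\right)$, with $1/6\le\gamma\le\alpha\le1$.*

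*Proof.* Each reward is a function of at most four vectors in unit balls. Its value, its gradient and the Lipschitz constant of its gradient are bounded independently of their dimensions. The first and second derivatives of $\sigma$ in $(z,a)$ are at most $C/|a|$ and $C/a^2$.

Consequently $a^2\cdot\mathrm{reward}_v$, as a function of $a$ and the nodes involved, has a $C$-Lipschitz gradient of norm at most $C|a|$. The latter bound extends these properties across $a=0$.

The weights of a circuit sum to at most $6K$. The circuit rewards that use $v$ as an input have total weight at most $6\omega_v$, counted with multiplicity. So the circuits of one register have a first-order Taylor remainder of absolute value at most

$$C\Big(K\|\delta a\|^2+\sum_v\omega_v\|\delta x_v\|^2\Big).$$

Their derivative in $a=(a_u)_u$ has norm at most $CK\|a\|\le CK$. Substituting $a=\sigma(\psi_r,1)$ therefore preserves the remainder bound, with $\delta\psi_r$ in place of $\delta a$. The register rewards obey the same kind of bound, because $\psi_{r+1}$ and $Z_r$ both carry weight $K$. Together with $\|a\|\le1$, this proves the claims on $W$.

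Maximization over $y$ separates over nodes and paths. By the symmetry of a path, its $2\times2$ matrix has equal diagonal entries. Its quadratic form at $(\xi,\zeta)$ is

$$\max_w\Big\{2\xi w_0+2\zeta w_J-w_0^2-w_J^2-\frac1J\sum_{0<j<J}w_j^2-J\sum_{j=1}^J(w_j-w_{j-1})^2\Big\},$$

which lies in $[0,\xi^2+\zeta^2]$. At $(1,1)$, constant vectors $w$ give $2(\alpha+\gamma)\ge4/3$. At $(1,-1)$, Cauchy–Schwarz with $D=w_0-w_J$ gives $2(\alpha-\gamma)\le\max_D(2D-\frac32D^2)=2/3$. Hence $\gamma\ge1/6$. ∎

The next lemma says that a driven gate or register cannot be both small and stationary.

**Lemma 4.3.** *Let $\|z\|<|a|$, $s=\sigma(z,a)$, $\|\xi\|\le C_0\|s\|$ and $\Lambda\ge6(C_0+5)$. Then*

$$\big\|z-a^2\,\partial_z\sigma(z,a)\big[(h,-h)+\Lambda|s|+\xi\big]\big\|\ge|a|\,\|h\|/6.\tag{2}$$

*Proof.* Let $F=\|(h,-h)+\Lambda|s|\|$. The positive entries of $(h,-h)$ give $F\ge\|h\|$. Thus $\Lambda\|s\|\le F+\sqrt2\|h\|\le3F$, and so $F\ge\|h\|/2+\Lambda\|s\|/6$. The symmetric matrix $a^2\partial_z\sigma$ has eigenvalues at least $|a|/3$, and $\|z\|\le\sqrt2|a|\|s\|$. The triangle inequality gives (2). ∎

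For a circuit node $v$, let $g_v$ be $\nabla_v\Phi^\circ$ with the contribution of the next register's reward removed. This changes only the blocks of good gates.

For a gate, $g_v$ has the form of the vector in (2), with $a=a_u$. Here $\xi$ comes from the rewards that use $v$ as an input. They depend on $s_v$ through $\phi(s_v)$ or $\|s_v\|^2$, so $\|\xi\|\le C_0\|s_v\|$ with $C_0$ independent of $\Lambda_1,\Lambda_2$. We fix $\Lambda_1$ accordingly.

For a register, the gradient block has the same form with $a=1$. Now $\xi$ is $1/K$ times the derivative of its circuits in $(a_u)_u$. By the proof of Lemma 4.2, $\|\xi\|\le C_0'\|s\|$ with $C_0'$ depending only on $\Lambda_1$. This fixes $\Lambda_2$.

**Lemma 4.4.** *There is an absolute constant $\epsilon_0\in(0,1)$ such that $\|\nabla\Phi^\circ(x)\|\le\epsilon_0$ implies $\|\psi_R\|\ge1$.*

*Proof.* We choose small constants $c_1,c_2,\epsilon_0$, in this order. In a circuit with $a_u\neq0$, call a node *on* if $\|x_v\|\ge|a_u|$, and *faulty* if $\|g_v\|\ge c_1|a_u|$.

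*Lanes.* Consider a triple without faulty nodes whose sender has drive $h\ge1/2$. Let $\xi,\zeta$ be the values of the sender and receiver divided by $|a_u|$. Their gradient blocks give

$$|\alpha\xi+\gamma\zeta-h(1+\xi^2)^{-3/2}|\le c_1,\qquad|\gamma\xi+\alpha\zeta|\le c_1+C|\zeta|.$$

The second inequality yields $|\xi|\le C(c_1+|\zeta|)$. The first then forces $c_1+|\zeta|\ge c$. For small $c_1$, the gate of the triple therefore has a drive bounded below by an absolute constant, and Lemma 4.3 shows that it is on. The next sender then has drive at least $1/2$. By induction, a lane without faulty nodes ends in a gate that is on.

*Majority layers.* A gate with two inputs on has a drive of norm at least $1/8$. If $c_1<1/48$, it is on or faulty.

Suppose the faulty nodes of a circuit have total mass at most $1/12$. Let $e_k$ be the mass of the gates in layer $k$ that are not on. Then $e_0\le1/12$ and $e_{k+1}\le3e_k^2+1/12$, so $e_K\le1/6$. By Lemma 4.1, the gates that are both good and on have mass at least $1/3$. This circuit contributes at least $a_u^2/3$ to $\|Z_r\|^2$.

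*Registers.* Lemma 4.3 gives $\|\psi_0\|\ge1$. Suppose $\|\psi_r\|\ge1$, so that its labels satisfy $\sum_ua_u^2\ge1/2$. We claim that $\|Z_r\|>c_2$.

Otherwise, the derivative of $\rho_{\Lambda_2}(h_{r+1},\cdot)$ in $Z_r$ has norm at most $Cc_2$. Since $m_v\le\omega_v$, and good gates have $\omega_v=Km_v$, summing over the circuits of register $r$ gives

$$c_1^2\sum_ua_u^2\cdot(\text{faulty mass in the circuit of }u)\le\sum_vm_v\|g_v\|^2\le2\epsilon_0^2+Cc_2^2\le\frac{c_1^2}{48}.$$

The labels with faulty mass at most $1/12$ therefore have $\sum a_u^2\ge1/4$. Hence $\|Z_r\|^2\ge1/12$, a contradiction for small $c_2$.

It follows that $\|h_{r+1}\|\ge c_2^3/3$. For $\epsilon_0<c_2^3/18$, Lemma 4.3 gives $\|\psi_{r+1}\|\ge1$. ∎

### B. Controlling the Information in a Block of Visits

Fix $A\in[N]$, and give each primal and dual coordinate a *rank*. A coordinate of $y'$ has the rank of its copy in $x$. A label $u$ has rank $KJ\,t_A(u)$. A coordinate in its circuit, including the dual paths, has the same rank, with two exceptions:

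- In lane $A$, add the number of edges of that lane that precede the coordinate.
- In layers $1,\dots,K$, add $KJ$ if the certified set contains $A$.

Let $V_k$ be the span of the coordinates of rank less than $k$, in the primal or dual space as appropriate. Let $P_k$ be the projection onto it.

**Lemma 4.5.** *We have $\nabla W(V_k)\subseteq V_k$. If $i\notin O_k^A$, every edge owned by $i$ has either both ends or neither end in $V_k$.*

*Proof.* Move $x\in V_k$ by $\tau$ along a coordinate $j$ of rank at least $k$. All squared norms change by $\mathcal O(\tau^2)$. So only the entry at $j$ of a normalized vector can change at first order, and that entry is zero at $\tau=0$. Apart from the quadratic term $\langle s,|s|\rangle$, it enters $W$ in three ways.

1. It multiplies its own drive entry. That entry has a factor of the same rank as $j$, which vanishes. For the first sender of a lane, the vanishing factor is $a_u^2$.
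2. It occurs in the drive of a later coordinate. It is then multiplied by that coordinate, which has at least the same rank and vanishes.
3. If $j$ is a label, its circuit contributes $\mathcal O(a_j^2)=\mathcal O(\tau^2)$.

Hence $\partial_jW(x)=0$. Finally, an edge with exactly one end in $V_k$ is numbered $k$ and lies in a lane $A$. Its owners are $O_k^A$. ∎

We now hide the coordinates, so that this restriction applies to arbitrary methods.

**Lemma 4.6.** *Let $R\ge12K$ and $M\le KJR/12$. For any budgets $Q,q$, there is a random instance $(\hat f_i)$, with value function $\hat\Phi$, that has the following properties.*

1. *Each $\hat f_i(x,y/\sqrt L)$ is $C$-smooth and $1/(2L)$-strongly concave in $y$. Also $y^*(0)=0$ and $\hat\Phi(0)-\inf\hat\Phi\le CKR$.*
2. *For any method with these budgets, the probability that $\|\nabla\hat\Phi(\hat x)\|\le\epsilon_0/2$ and one of the $N$ barriers covers the run with $M$ blocks is at most $1/8$.*

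*Proof.* Use orthonormal coordinates, and let $d_0$ be the dimension of the dual space in (1).

*Flat regions.* For a smooth convex function $F$, put $F^\delta(x)=\min_{\|z\|_\infty\le\delta}F(x-z)$. This function is convex and inherits the quadratic upper bounds of $F$. It therefore has the same smoothness bound, and its gradient is $\nabla F(x-z)$ at a minimizer $z$.

If $\nabla F(V_k)\subseteq V_k$, convexity gives $F(x)\ge F(P_kx)$ for all $x$. When $\|x-P_kx\|<\delta$, it is then optimal for $z$ to cancel $x-P_kx$. Hence $F^\delta(x)=F^\delta(P_kx)$.

Take $F_2=C\|\cdot\|^2$ such that $F_1=W+F_2$ is convex, and set $\tilde W=F_1^\delta-F_2^\delta$. Obtain $\tilde B_i$ from $B_i$ by replacing each $q_e$ with $(\sqrt{q_e}-\delta)_+^2$. Then $\tilde W$ is $C$-smooth, while $\tilde B_i$ is convex and $L$-smooth with $0\le\tilde B_i\le B_i$. As $\delta\to0$, these functions and their gradients converge to the original ones uniformly on bounded sets.

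By Lemma 4.5, for every $A$, $k$ and $i\notin O_k^A$,

$$\tilde W=\tilde W\circ P_k\quad\text{and}\quad\tilde B_i=\tilde B_i\circ P_k\quad\text{at distance less than }\delta/(2J)\text{ from }V_k.\tag{3}$$

*Embedding.* Put $\Gamma=1+\sup|W|+\sup\|\nabla W\|$ and $r_0=2(1+L)(2\Gamma+1)$. Choose a smooth radial cutoff $\chi$ with values in $[0,1]$. It equals one up to radius $3r_0$, vanishes beyond some radius $r_1$, and satisfies

$$\|z\|\,\|\nabla\chi(z)\|+\|z\|^2\|\nabla^2\chi(z)\|\le\frac1{6(L+\Gamma)}.$$

A sufficiently slow step function of $\log\|z\|$ has these properties. Let $U,U''$ be independent uniformly random isometries from the spaces of $x$ and $y''$ into $\mathbb R^d$, and let $\mathbf U=\operatorname{diag}(U,U'')$. For $x\in\mathbb R^d$ and $y=(y',y'')\in\mathbb R^{2d}$, define

$$\hat f_i(x,y)=-\chi(x)\tilde W(U^\top x)+\langle x,y'\rangle-\tfrac12\|y\|^2-\chi(y)\tilde B_i(\mathbf U^\top y).$$

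Take $\delta<1$ small enough that $|\tilde W|$ and $\|\nabla\tilde W\|$ are at most $\Gamma$ up to radius $r_1$. In each of the two products, derivatives of $\chi$ contribute at most $1/2$ to the almost-everywhere Hessian. So $\hat f_i$ is $1/2$-strongly concave in $y$, and the smoothness claim follows.

Write $\hat\Phi=\Psi-\chi\cdot(\tilde W\circ U^\top)$. The function $\Psi$ is convex, with $\Psi(0)=0$ and $\Psi(x)\ge\|x\|^2/(2+2L)$. The maximizer at $x=0$ is zero. This proves property 1. It also shows that $\|\nabla\hat\Phi(x)\|\ge\Psi(x)/\|x\|-2\Gamma\ge1$ for $\|x\|\ge r_0$.

For $\|x\|\le r_0$, the dual maximizer has norm at most $2r_0$, so both cutoffs are inactive. By strong concavity, as $\delta\to0$,

$$\nabla\hat\Phi(x)\to U\nabla\Phi^\circ(U^\top x)+(x-UU^\top x),$$

uniformly in such $x$, in $\mathbf U$ and in $d$. Fix $\delta$ so that the error is at most $\epsilon_0/2$. By Lemma 4.1, the last register is orthogonal to $V_M$ for every $A$. Lemma 4.4 now gives

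$$\|\nabla\hat\Phi(x)\|\le\epsilon_0/2\quad\Longrightarrow\quad\|x\|\le r_0\ \text{ and }\ \operatorname{dist}(U^\top x,V_M)\ge1.\tag{4}$$

*Simulation.* Fix $A$ and a split of the $Q$ visit times into $M$ blocks. Consider a censored run, in which the oracle replaces $U^\top,\mathbf U^\top$ by $P_kU^\top,P_k\mathbf U^\top$ during block $k$. Treat the output as a query in block $M$.

A query in block $k$ depends only on the method's randomness and on the columns of $U,U''$ of rank less than $k$. Given these, each remaining column is uniform on the unit sphere of a subspace of dimension at least $d-d_0$. So if the primal or dual part of the query has norm at most $r_1$, its image under $U^\top$ or $\mathbf U^\top$ has expected squared distance at most $r_1^2d_0/(d-d_0)$ from $V_k$.

The number of barriers, splits and queries does not depend on $d$. For large $d$, Markov's inequality and a union bound show that all these distances are below $\delta/(2J)$ with probability at least $7/8$.

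On this event, suppose that barrier $A$ covers the true run with some split. By (3) and induction over the queries, the true run equals the corresponding censored run. Parts of norm above $r_1$ cause no difference, since $\chi$ vanishes near them. The output therefore violates the conclusion of (4). ∎

### C. Main Lower Bound Theorem

**Theorem 4.1.** *There are absolute constants $c,C>0$ with the following property. Consider any $N$ barriers of width $b$, and suppose that*

$$\kappa\ge Cn/b,\qquad T\ge C\log^2(2N).$$

*For every method, there is a random instance satisfying Assumptions 2.1 and 2.2 on which the following event has probability at most $1/8$: the output satisfies $\|\nabla\Phi(\hat x)\|\le\epsilon$, and one of the barriers covers the run with at most $cT\sqrt{\kappa b/n}$ blocks.*

*Proof.* Let $C_1$ be the smoothness constant in Lemma 4.6. Set

$$J=\Big\lfloor\sqrt{\frac{\kappa b}{8C_1n}}\Big\rfloor,\qquad\theta=\frac{2C_1\epsilon}{l\epsilon_0},\qquad f_i(x,y)=\frac{l\theta^2}{C_1}\,\hat f_i\Big(\frac x\theta,\frac y{\theta\sqrt L}\Big).$$

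The condition on $\kappa$ gives $J\ge1$. Each $f_i$ is $l$-smooth and strongly concave in $y$ with modulus $l/(2C_1L)\ge\mu$. Also, $\|\nabla\Phi(x)\|\le\epsilon$ is equivalent to $\|\nabla\hat\Phi(x/\theta)\|\le\epsilon_0/2$.

The initial gap is at most $CKR\epsilon^2/l$. It is at most $\Delta$ for $R=\lfloor c'T/K\rfloor$ with a small constant $c'$. The condition on $T$ gives $R\ge12K$. Finally, $KJR/12\ge cT\sqrt{\kappa b/n}$, so Lemma 4.6 applies. ∎

**Corollary 4.1** (One permutation). *Let $n\ge2$, $T\ge C$, $b=\min\{n,\sqrt T\}$ and $\kappa\ge Cn/b$. Under Assumptions 2.1 and 2.2, every successful method that uses the same permutation in all epochs needs*

$$Q\ge c\sqrt{nb\kappa}\;T$$

*visits. The permutation may be prescribed, random, or chosen adaptively during the first epoch. In particular, for $T\ge n^2$,*

$$Q\ge c\,n\sqrt\kappa\,\frac{l\Delta}{\epsilon^2}.$$

*Proof.* Let $b'=\max\{1,\lfloor c'b\rfloor\}$ with a small constant $c'\le1/2$. For each $I\subset[2b']$ of size $b'$, take the barrier that alternates between $[2b']\setminus I$ and $I$. There are at most $4^{b'}$ such barriers, so Theorem 4.1 applies with width $b'$.

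Given a permutation, let $I$ consist of the first $b'$ members of $[2b']$ that it lists. Split each epoch after the last member of $I$. The corresponding barrier covers the run with $2\lceil Q/n\rceil$ blocks. Success therefore requires $2\lceil Q/n\rceil>cT\sqrt{\kappa b'/n}$. ∎

**Corollary 4.2** (Low entropy). *Let $n\ge2$ and $\kappa\ge C$. Suppose the sequence of visited indices is drawn independently of the instance and has Shannon entropy at most $H$ bits. If $T\ge C(1+H)^2$, then every successful method under Assumptions 2.1 and 2.2 needs $Q\ge c\,n\sqrt\kappa\,T$ visits.*

*Proof.* At most $2^{4H}$ sequences have probability at least $2^{-4H}$. By Markov's inequality for the negative log-probability, they have total probability at least $3/4$. Split each of them into blocks of $\lfloor n/2\rfloor$ visits, and let $O_k$ be the set of components absent from block $k$. This gives barriers of width at least $n/2$.

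If $Q<cn\sqrt\kappa\,T$, Theorem 4.1 bounds the success probability on its random instance by $1/8+1/4<1/2$. The same bound then holds on some fixed instance. ∎

**Remark 4.1.** Corollary 4.2 restricts only the randomness of the indices. Query points may use unlimited randomness, and the indices need not form epochs. An index sequence generated from an $H$-bit seed has entropy at most $H$, so no seed of fixed length preserves the worst-case speedup of variance reduction as $\epsilon\to0$.

## V. A Matching Upper Bound and the Gain from Reshuffling

We place the variance-reduced epoch of [1] inside an accelerated proximal scheme of the type used in [6], [7]. Normalize $l=1$. For centers $z,v$ and $\lambda\in[\mu,1]$, consider

$$g_i(x,y)=f_i(x,y)+\|x-z\|^2-\tfrac\lambda2\|y-v\|^2.\tag{5}$$

In Algorithm 1 and Lemma 5.1, we rename $\sqrt\lambda\,y$ as $y$ and write $w=(x,y)$. Put $\nu=1/\lambda$ and $G_i=(\nabla_xg_i,-\nabla_yg_i)$. Let $G$ be the average of the $G_i$, and let $w^*$ be its zero.

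> **Algorithm 1.** One reshuffled step from $w_0$, with $\eta=1/\sqrt{n\nu}$.
>
> 1. Use one epoch to compute $G(w_0)$. Write $D_i(w)=G_i(w)-G_i(w_0)+G(w_0)$.
> 2. Along a fresh uniform permutation $(\pi_0,\dots,\pi_{n-1})$, set $w_{j+1}=w_j-\eta D_{\pi_j}(w_j)$.
> 3. Return $w_j$ for a uniform $j\in\{0,\dots,n-1\}$.

Define

$$\beta_i(w;w')=g_i(x,y')-g_i(x',y)-\langle G_i(w'),w-w'\rangle.$$

Abbreviate $\beta_i(w;w^*)$ to $\beta_i(w)$, and let $\beta$ be the average of these functions. The following proof adapts the coupling of Nagaraj, Jain and Netrapalli [19].

**Lemma 5.1.** *Under Assumptions 2.1 and 2.2, if $\nu\le cn$, the output of Algorithm 1 satisfies $\mathbb E\beta(w_j)\le\beta(w_0)/2$.*

*Proof.* Each $g_i$ is 1-strongly convex in $x$ and 1-strongly concave in $y$. Its block smoothness constants are $3$ in $x$, $2\nu$ in $y$, and $\sqrt\nu$ across blocks. The function $\beta_i$ is a sum of two Bregman distances, and

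$$\tfrac12\|w-w'\|^2\le\beta_i(w;w')\le\langle G_i(w)-G_i(w'),w-w'\rangle.$$

Passing from $w'$ to $w$ through $(x',y)$, and using smooth concavity on the first leg, gives

$$\|G_i(w)-G_i(w')\|^2\le20\nu\|w-w'\|^2+8\nu\beta_i(w;w')\le48\nu\beta_i(w;w').\tag{6}$$

Put $\tau=\eta\nu=1/(\eta n)=\sqrt{\nu/n}$. For $\tau\le1/24$, every update map is nonexpansive. The vectors $D_i(w^*)$ have mean zero and mean square at most $48\nu\beta_0$, where $\beta_0=\beta(w_0)$. With $j$ uniform, let

$$X=\mathbb E\beta_{\pi_j}(w_j),\qquad Y=\nu^{-1}\mathbb E\|D_{\pi_j}(w_j)\|^2.$$

By (6), $Y\le96(X+\beta_0)$.

Draw another independent uniform position $m$. Swap positions $m$ and $j$ of $\pi$, and let $\tilde w_j$ be the resulting $j$th iterate. Then $(\pi_m,\tilde w_j)$ has the law of $(\pi_j,w_j)$, while $\pi_m$ is uniform and independent of $w_j$.

If $m\ge j$, then $\tilde w_j=w_j$. Otherwise, nonexpansiveness gives $\|\tilde w_j-w_j\|\le\eta\|D_{\pi_m}(w_m)-D_{\pi_j}(w_m)\|$, and the two vectors on the right have the same law. Thus $\mathbb E\|\tilde w_j-w_j\|^2\le4\eta^2\nu Y$. It follows that

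$$\mathbb E\langle D_{\pi_j}(w^*),w_j-w^*\rangle=\mathbb E\langle D_{\pi_m}(w^*),\tilde w_j-w_j\rangle\ge-14\tau\sqrt{\beta_0Y}.$$

Expanding $\|w_{j+1}-w^*\|^2$ and summing over the epoch now yields

$$X\le\tau\beta_0+\tau Y/2+14\tau\sqrt{\beta_0Y}.$$

For small $\tau$, we obtain $X\le C\tau\beta_0$ and $Y\le C\beta_0$.

Finally, $\beta_i$ is nonnegative and $3\nu$-smooth, so $\sqrt{\beta_i}$ is $\sqrt{3\nu/2}$-Lipschitz. Hence

$$\mathbb E\beta(w_j)=\mathbb E\beta_{\pi_m}(w_j)\le2X+3\nu\,\mathbb E\|\tilde w_j-w_j\|^2\le C\tau\beta_0.\qquad∎$$

**Theorem 5.1.** *Let $T\ge1$. Under Assumption 2.1, for any of IG, SO and RR, there is a successful method with*

$$Q=\mathcal O\big(n\sqrt\kappa\,T\log^2(2\kappa)\big).$$

*Under Assumptions 2.1 and 2.2, there is a successful RR method with*

$$Q=\mathcal O\big((n+\sqrt{n\kappa})\,T\log^2(2\kappa)\big).$$

*Proof.* For the first bound, take $\lambda=1$. Then $G$ is 1-strongly monotone and 3-Lipschitz, so the one-epoch step $w\mapsto w-G(w)/9$ is a contraction. This also handles the second bound when $n$ is below a constant. Otherwise, take $\lambda=\max\{\mu,C/n\}$ and use Lemma 5.1. In both cases, a constant number of epochs reduces the expected error for (5) by a constant factor. We now return to the original variables.

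*Proximal subproblems.* Given $w_t=(x_t,y_t)$, let $w_t^*=(x_t^*,y_t^*)$ be the saddle point of $f+\|x-x_t\|^2$, and put $r_t=\|w_t-w_t^*\|$. We compute $w_{t+1}$ such that

$$\|w_{t+1}-w_t^*\|\le r_t/(20\kappa^2).\tag{7}$$

One epoch gives $\varrho=\|\nabla f(w_t)\|$, and $\mu r_t\le\varrho\le3r_t$. If $\varrho=0$, keep $w_t$.

Otherwise, let $E(v)$ be the negative saddle value of the average of (5), with $z=x_t$. It is the Moreau envelope of a $\mu$-strongly convex function, so it is $\lambda$-smooth and $\mu/2$-strongly convex. Its gradient is $\lambda(v-y(v))$, where $(x(v),y(v))$ is the saddle point. That point is $\sqrt2$-Lipschitz in $v$, and it equals $w_t^*$ at the minimizer $v=y_t^*$.

We use [20, Proposition 4] in the following form. For an $L'$-smooth, $\mu'$-strongly convex function, $k$ accelerated gradient steps with gradient errors at most $e$ leave a gap of at most

$$4\big(1-\sqrt{\mu'/L'}\big)^k\cdot(\text{initial gap})+16e^2L'/\mu'^2 .$$

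Apply this to $E$, starting from $y_t$. Then (7) follows from $\mathcal O(\sqrt{\lambda/\mu}\log(2\kappa))$ solutions of (5), each to accuracy $\varrho/(2\kappa)^C$. All saddle points involved lie within $(2\kappa)^Cr_t$ of $w_t$.

Start each solve at $w_t$, and stop when the exact residual $\|G\|$ certifies the required accuracy. By geometric convergence and Markov's inequality, a solve takes $\mathcal O(\log(2\kappa))$ epochs in expectation.

*Outer descent.* Put $p_t=\|x_t-x_t^*\|$, $e_t=\|y_t-y^*(x_t)\|/\kappa$ and $u_t=p_t+e_t$. Lemma 2.1 gives $r_t\le2\kappa u_t$. So the error in (7) is at most $u_t/(10\kappa)$, and $e_{t+1}\le u_t/5$.

The function $\Phi+\|\cdot-x_t\|^2$ is 1-strongly convex and $4\kappa$-smooth, with minimizer $x_t^*$. Therefore

$$\Phi(x_{t+1})\le\Phi(x_t)-\frac{p_t^2}2+\frac{u_t^2}{50},\qquad\|\nabla\Phi(x_{t+1})\|\le3u_t.$$

Thus $\Phi(x_t)+e_t^2/2$ decreases by at least $u_t^2/5$ in each step. Since $e_0^2\le2\Delta$, we obtain $\sum_t\|\nabla\Phi(x_{t+1})\|^2\le90\Delta$.

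A uniform choice among the first $\lceil360T\rceil$ new iterates fails with probability at most $1/4$. Stopping at four times the bound on the expected cost adds at most $1/4$. The number of epochs is $\mathcal O(T\sqrt{\lambda/\mu}\log^2(2\kappa))$, which gives both claims. ∎

**Corollary 5.1.** *Let $n\ge2$, $\kappa\ge C$ and $T\ge Cn^2$. Under Assumption 2.1, with or without Assumption 2.2, the optimal number of visits for SO is $n\sqrt\kappa\,l\Delta/\epsilon^2$ up to a factor $\mathcal O(\log^2\kappa)$. Under both assumptions, it exceeds the optimal number for RR by a factor $\Omega(\sqrt{\min\{n,\kappa\}}/\log^2\kappa)$.*

*Proof.* Combine Corollary 4.1 with Theorem 5.1. ∎

## VI. Conclusion

At high accuracy, shuffling once has the same worst-case complexity as full gradients for NC-SC finite sums, up to a logarithmic factor in $\kappa$. The same lower bound holds for every sampling scheme of low entropy. With concave components, fresh reshuffling saves a factor of up to $\sqrt n$.

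Two questions remain. First, we do not know whether the thresholds $T\gtrsim n^2$ and $T\gtrsim H^2$ are sharp. For $T<n^2$ and $\kappa\gtrsim n$, our bound $\Omega(\sqrt{n\kappa}\,T^{5/4})$ for SO has no matching upper bound here. Second, the instances for SO have dimension doubly exponential in $n$. They rule out better dimension-free guarantees, but do not determine the smallest dimension in which the obstruction appears.
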